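# The Limits of Pruning in Random Simultaneous Move Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a sequential game with $b$ actions per move, alpha-beta search with perfect move ordering reduces the branching factor of a pair of moves from $b^2$ to $b$. We determine the corresponding quantity for two-player zero-sum games with simultaneous moves. We consider uniform trees whose leaves are drawn independently from a bounded, symmetric, non-constant distribution, which covers both uniform utilities and fair win-loss outcomes. We prove that the smallest set of leaves that determines the value has branching factor $(1/2+o(1))b^2$ as $b\to\infty$, with an error term independent of the depth. Hence, on these games and for large $b$, no exact algorithm improves the branching factor of plain backward induction by more than a factor $2+o(1)$, even with perfect move ordering. For algorithms that combine exact successor values with serialized alpha-beta bounds, such as DO$\alpha\beta$, the factor is at most $4/3+o(1)$. We also show that the double-oracle algorithm takes between $b/2-O(\sqrt b)$ and $2b$ iterations in expectation on a $b\times b$ matrix with independent, symmetric, continuous entries.

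*Keywords:* simultaneous move games, backward induction, alpha-beta pruning, minimal tree, double-oracle algorithm, random matrix games

## 1. Introduction

Pruning is what makes deep adversarial search possible. For sequential games, its power is well understood. If each player makes $d$ moves with $b$ actions each, then $2b^d-1$ of the $b^{2d}$ leaves suffice to determine the value, and alpha-beta reads exactly these when its moves are perfectly ordered [2]. This *minimal tree* explains why game programs invest in move ordering: it can double the search depth.

When the players move simultaneously, every state is a matrix game whose entries are values of subgames. Bošanský et al. [1] describe exact algorithms for this class, the strongest being DO$\alpha\beta$, which combines the double-oracle method with bounds from serialized alpha-beta search. They report large savings on structured games and almost none on trees with independent uniform utilities. They ask for a theory of the limits of pruning comparable to the sequential one, which would tell whether their techniques can be substantially improved. As a first step, they propose estimating the expected number of double-oracle iterations in a matrix game.

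We answer this question for large $b$ on trees with independent, symmetrically distributed leaves. The minimal tree has branching factor $(1/2+o(1))b^2$. Perfect ordering therefore extends the reachable depth by a fraction of only $O(1/\log b)$.

The constant has a simple interpretation. A proof of an upper bound on the value must cover every action of the maximizer against every action that the minimizer uses, and an equilibrium uses about half of the actions. Two obstacles stand between this observation and a theorem. First, a proof need not use equilibrium strategies after the opponent has made a mistake, so we must rule out small supports for all *nearly* optimal strategies. Second, the distribution of the matrix entries changes at every level and has no known closed form, so we must control it through arbitrarily many levels.

Subsection 1.1 lists the results. Section 2 defines the model and Section 3 discusses earlier work. Section 4 analyzes a single matrix game, Section 5 applies this analysis to trees, and Section 6 concludes.

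### 1.1. Novel Contributions

The first two results assume independent leaves with a common bounded, symmetric, non-constant distribution. They hold at every depth once $b$ exceeds a threshold that depends only on this distribution.

- We show that the minimal tree has branching factor $(1/2+o(1))b^2$ (Theorem 5.4). The lower bound applies to every exact algorithm and every move ordering.
- We show that DO$\alpha\beta$ and related algorithms have branching factor at least $(3/4-o(1))b^2$ (Theorem 5.5).
- For matrices with independent, symmetric, continuous entries, we prove that the equilibrium support has size at most $b/2-t$ with probability at most $2e^{-2t^2/b}$. No moment assumption is needed. It follows that double oracle takes $\Theta(b)$ iterations in expectation (Theorem 4.1 and Corollary 4.2).
- For correlated utilities, formed by summing symmetric increments that are continuous on the last level, we prove an explicit lower bound of $(1/4-o(1))b^2$ that is valid for all $b\ge36$ (Theorem 5.6).

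## 2. Random Simultaneous Move Games

We consider trees of depth $d$ without chance nodes. In each non-terminal state $s$, the maximizer chooses one of $b$ rows, the minimizer simultaneously chooses one of $b$ columns, and the joint action $(i,j)$ leads to the successor $s_{ij}$. The *height* of a state is its distance from the leaves. The value $V(s)$ of a leaf is its utility. The value of any other state is the value $\operatorname{val}(V(s_{ij}))$ of its matrix game. Backward induction reads all $b^{2d}$ leaves. All branching factors below are per joint action.

**Definition 2.1** (Random Game). *A distribution $\mu$ is admissible if it is symmetric about $0$ and $[-1,1]$ is the smallest interval containing its support. A random game has independent leaf utilities with an admissible distribution $\mu$.*

Every bounded, symmetric, non-constant distribution becomes admissible after an affine change of units.

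**Definition 2.2** (Certificate). *A set $Z$ of leaves is a certificate if setting all leaves outside $Z$ to $1$ gives the same root value as setting them all to $-1$. The size of the minimal tree, denoted $M$, is the smallest size of a certificate.*

An *exact algorithm* returns the root value for every assignment of utilities from the support of $\mu$, whatever random choices or ordering hints it uses. The leaves that it reads form a certificate, since otherwise it would give the same answer on two games with different values. It therefore reads at least $M$ leaves.

We use three facts about matrix games. First, if $x$ is an optimal row strategy in $A$ and $y'$ is an optimal column strategy in $A'$, then
$$\operatorname{val}A'-\operatorname{val}A\ \ge\ x^\top(A'-A)y'. \tag{1}$$

Second, suppose that the entries of $A$ are independent and continuous, by which we mean that they have no atoms. Then the equilibrium is almost surely unique and its two supports have the same size. Indeed, uniqueness implies equal support sizes and holds on an open dense set of matrices [19]. The exceptional set is semialgebraic, so it lies in the zero set of a nonzero polynomial and has probability zero. The value is also continuous, because $\operatorname{val}A=t$ forces $\det(B-t\mathbf 1\mathbf 1^\top)=0$ for the support submatrix $B$.

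Third, Cover [11] proved that an $m\times m'$ matrix with independent, symmetric, continuous entries satisfies
$$\Pr(\operatorname{val}A>0)=\Pr\big(\mathrm{Bin}(m+m'-1,\tfrac12)\le m-1\big). \tag{2}$$

Since $\operatorname{val}(-A^\top)=-\operatorname{val}A$, every statement below about one player has a counterpart for the other. The same identity shows that a square matrix with independent, identically distributed, symmetric entries has a symmetrically distributed value.

## 3. Related Work

Earlier work falls into three groups: the analysis of sequential games, exact algorithms for simultaneous moves, and random matrix games.

### 3.1. Pruning in Sequential Games

Knuth and Moore [2] identified the minimal tree. For independent continuous leaves and no ordering information, Pearl [4] determined the branching factor of alpha-beta, which is of order $(b/\ln b)^2$ per pair of moves, and Tarsi [5] proved its optimality. For fair win-loss leaves, even an unordered search attains branching factor $b$ per pair of moves [3]. Theorem 5.4 shows that the same leaves require about $b^2/2$ when the moves are simultaneous.

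### 3.2. Exact Algorithms for Simultaneous Moves

Saffidine et al. [6] prune dominated actions using bounds from linear programs. The algorithms of [1] use serialization and the double-oracle method [7]. Zhang and Sandholm study equilibrium certificates in extensive-form games [8] and construct games on which double oracle is slow [9]. Maiti et al. [10] bound the number of entries needed to solve one matrix game in terms of its support size. These works do not determine the minimal tree of a random multistage game.

### 3.3. Random Matrix Games

Simulations by Faris and Maier [12] and a statistical mechanics calculation by Berg and Engel [13] indicate that a random square game uses half of its actions. For Gaussian entries, Jonasson [14] proved that the expected support size is $(1/2+o(1))b$ and that the size lies between $0.1b$ and $0.9b$ with high probability. This already implies the order of growth in Corollary 4.2 in the Gaussian case. Cosson and Massoulié [15] proved that the value of a Gaussian game has fluctuations $O(1/b)$. In a tree the entries are not Gaussian, so we need estimates that hold uniformly over a class of distributions preserved by backward induction.

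Several of our tools have precedents. Theorem 4.1 uses a deletion argument of the kind found in [14] and in sampling bounds for linear programs [24]. Lemma 4.5 follows Chatterjee's coupling method for lower bounds on fluctuations [16]. Lemma 4.8 combines nets with small-ball estimates as in Rudelson and Vershynin [17], with nets obtained by random rounding as in Livshyts [18].

## 4. Single Step Matrix Games

We begin with a bound on the support that holds for all symmetric continuous distributions (Subsection 4.1). We then restrict the tails of the entries and show that good strategies are spread out (Subsection 4.2), that the value has size about $1/b$ (Subsection 4.3), and that nearly optimal strategies need about half of the actions (Subsection 4.4).

### 4.1. Support Size and the Double-Oracle Algorithm

**Theorem 4.1.** *Let $A$ be a $b\times b$ matrix with independent, symmetric, continuous entries, and let $k$ be the support size of its equilibrium. For all $t\ge0$,*
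$$\Pr(k\le b/2-t)\le 2e^{-2t^2/b}.$$
*In particular, $\mathbb E(b/2-k)_+\le\sqrt{\pi b/2}$.*

**Proof** For a set $R$ of rows, let $E_R$ be the event that $\operatorname{val}A<0$ and no row of $R$ is in the support. This event is empty if $R$ contains all rows. Otherwise, let $y^R$ be the optimal column strategy after the rows in $R$ are deleted.

On $E_R$, the equilibrium of $A$ is also an equilibrium of the smaller game. By uniqueness its column strategy is $y^R$, and so $(Ay^R)_i<0$ for all $i\in R$. The rows in $R$ are symmetric and independent of each other and of $y^R$. Hence $\Pr(E_R)\le2^{-|R|}$. For $z\ge1$ we obtain
$$\mathbb E\big[z^{b-k}\,;\ \operatorname{val}A<0\big]=\sum_R(z-1)^{|R|}\Pr(E_R)\le\Big(\frac{1+z}{2}\Big)^b .$$
The right side is the generating function of $\mathrm{Bin}(b,\frac12)$, so Chernoff's argument gives $\Pr(b-k\ge b/2+t,\ \operatorname{val}A<0)\le e^{-2t^2/b}$. Applying this to $-A^\top$ covers positive values. Integration over $t$ gives the last claim. □

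**Corollary 4.2.** *On such a matrix, consider the double-oracle algorithm that starts with one action per player and adds at most one action per player in each iteration. For every initialization, its expected number of iterations is between $b/2-\sqrt{\pi b/2}$ and $2b-1$.*

**Proof** The last restricted game contains both supports, which takes at least $k$ iterations. Every iteration before the last adds at least one of the $2b-2$ missing actions. □

### 4.2. Spread of Good Strategies

From here through Subsection 5.3, $b$ is sufficiently large and
$$L=\ln b,\qquad \kappa=L^8,\qquad \delta=L^{-1/2}.$$
A distribution is *standard* if it is symmetric, continuous, has variance $1$, and is supported in $[-\kappa,\kappa]$. A *standard matrix* has independent entries with a common standard distribution.

The letter $C$ denotes absolute constants, and $\tilde O$ hides a fixed power of $L$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $b^{-\omega(1)}$, uniformly over standard distributions. Polynomially many such events hold together w.o.p. We use the inequalities of Hoeffding and Bernstein [20] throughout.

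Call a mixed column strategy $y$ *safe* if $\max_i(Ay)_i\le L/\sqrt b$.

**Lemma 4.3.** *Let $A$ be a standard matrix whose numbers of rows and columns lie in $[b/2,b]$. W.o.p., the optimal column strategy is safe, and every safe $y$ satisfies*
$$\|y\|_2^2\le C\kappa L^2/b$$
*and is a sum of nonnegative vectors $y^{\rm lo}+y^{\rm hi}$ with $\|y^{\rm lo}\|_2\le CL/\sqrt b$ and $\|y^{\rm hi}\|_1=\tilde O(b^{-1/2})$.*

**Proof** By Bernstein's inequality, the uniform strategy is safe w.o.p., and then so is the optimal one. Let $m$ be the number of rows.

We first bound single coordinates. Fix a column $j$ and put $w_i=(A_{ij})_+$. W.o.p.,
$$\sum_iw_iA_{ij}\ge m/4,\qquad \sum_iw_i\le m,\qquad \Big|\sum_iw_iA_{il}\Big|\le L\sqrt b\quad(l\ne j).$$
For a safe $y$, these give $y_jm/4-L\sqrt b\le w^\top Ay\le mL/\sqrt b$. Hence $\|y\|_\infty\le12L/\sqrt b$.

Next, let $\xi$ be an independent copy of a row and define $\varphi(y)=\mathbb E|\xi\cdot y|$. Put
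$$D=\sup_y\Big|\frac1m\sum_i\big((Ay)_i\big)_+-\frac{\varphi(y)}2\Big|,$$
where $y$ ranges over all mixed strategies. The function $t\mapsto t_+$ is a contraction vanishing at $0$. The symmetrization and contraction inequalities [21, Lemma 6.3 and Theorem 4.12] therefore give, for independent random signs $\epsilon_i$ and $p=L^2$,
$$\|D\|_{L^p}\le4\,\Big\|\max_j\Big|\frac1m\sum_i\epsilon_iA_{ij}\Big|\Big\|_{L^p}\le Cb^{1/p}\Big(\sqrt{\frac pm}+\frac{\kappa p}m\Big)\le \frac{CL}{\sqrt b}.$$
By Markov's inequality, $D\le CL/\sqrt b$ w.o.p. Thus $\varphi(y)\le CL/\sqrt b$ for all safe $y$.

Let $z$ be obtained from $y$ by setting some coordinates to zero, and let $S=\xi\cdot z$. Jensen's inequality gives $\mathbb E|S|\le\varphi(y)$. Moreover, $\mathbb ES^2=\|z\|_2^2$ and $\mathbb ES^4\le3\|z\|_2^4+\kappa^2\|z\|_\infty^2\|z\|_2^2$. Hölder's inequality $(\mathbb ES^2)^3\le(\mathbb E|S|)^2\,\mathbb ES^4$ then yields
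$$\|z\|_2^2\le3\varphi(y)^2+\kappa\,\varphi(y)\|z\|_\infty. \tag{3}$$
Taking $z=y$ proves the first bound. Let $y^{\rm lo}$ keep the coordinates that are at most $1/(\kappa\sqrt b)$. Equation (3) bounds its norm as claimed, and $\|y^{\rm hi}\|_1\le\kappa\sqrt b\,\|y\|_2^2=\tilde O(b^{-1/2})$. □

### 4.3. Size of the Value

The next two lemmas bound the value from both sides. The ratio of the two bounds is $O(L^7)$, which is smaller than $\kappa$. This is what will let us repeat the analysis at every level of a tree.

**Lemma 4.4.** *There is an absolute constant $C_1$ such that a standard matrix of size $b\times b$, $b\times(b-1)$ or $(b-1)\times b$ satisfies $|\operatorname{val}A|\le C_1L^7/b$ w.o.p.*

**Proof** Adding a column or deleting a row cannot increase the value. By this and by transposition, it suffices to prove the upper bound for size $b\times(b-1)$.

Split the rows into $g=\lfloor\sqrt b/L\rfloor$ groups of nearly equal size. For a group $G$, let $y^G$ be the optimal column strategy after $G$ is deleted. By (2) and Hoeffding's inequality, this smaller game has positive value with probability at most $e^{-|G|^2/(4b)}$. As $|G|\ge L\sqrt b-1$, all $g$ smaller games have negative values w.o.p.

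For $i\in G$, put $Y_i=(Ay^G)_i$. Let $\bar y$ be the average of the strategies $y^G$. Row $i$ has a negative payoff against each of them except possibly the one of its own group, so $(A\bar y)_i\le Y_i/g$. If $x$ is the optimal row strategy of $A$, then
$$\operatorname{val}A\le x^\top A\bar y\le\frac1g\sum_ix_i|Y_i|. \tag{4}$$

Given the rows outside $G$, the variables $Y_i/\|y^G\|_2$ with $i\in G$ are independent and have mean $0$ and variance $1$. By Hoeffding's inequality, they are at most $\kappa L$ in absolute value w.o.p. The same inequality, applied to their squares truncated at $\kappa^2L^2$, gives $\sum_{i\in G}Y_i^2\le2|G|\,\|y^G\|_2^2$ w.o.p. Lemma 4.3 now shows that $\|Y\|_2\le C\sqrt\kappa L$ and $\|Y\|_\infty=\tilde O(b^{-1/2})$.

Applying Lemma 4.3 to $x$, we get
$$\sum_ix_i|Y_i|\le\|x^{\rm lo}\|_2\|Y\|_2+\|x^{\rm hi}\|_1\|Y\|_\infty\le C\sqrt\kappa L^2/\sqrt b .$$
By (4), the value is at most $C\sqrt\kappa L^3/b=CL^7/b$. □

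**Lemma 4.5.** *A standard $b\times b$ matrix satisfies $\Pr\big(|\operatorname{val}A|\ge1/(160b)\big)\ge0.8$.*

**Proof** We modify $A$ in a way that raises its value but barely changes its distribution. Put $\varepsilon=b^{-1/2}$ and $\rho=\varepsilon/10$. Place each row in a set $R$ independently with probability $\rho$. In the rows of $R$, independently replace each negative entry $-z$ by $z$ with probability $\varepsilon z$. Call the result $A'$, and let $\Delta=A'-A\ge0$.

An entry in a row of $R$ has density $1+\varepsilon z$ with respect to the original distribution. The likelihood ratio of $A'$ with respect to $A$ therefore has second moment
$$\Big(1+\rho^2\big((1+\varepsilon^2)^b-1\big)\Big)^b\le e^{0.02}.$$
By the Cauchy-Schwarz inequality, the two matrices are at total variation distance less than $0.08$, and events that hold w.o.p. for $A$ also do so for $A'$.

Let $x$ be the optimal row strategy of $A$ and $y$ the optimal column strategy of $A'$. By Lemma 4.3, both have squared norm $\tilde O(1/b)$ w.o.p. Define
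$$Q_i=\sum_jy_j(A'_{ij})_+^2,\qquad B=\{i:Q_i<1/4\}.$$
A $b\times b$ matrix with independent centered entries bounded by $\kappa^2$ has operator norm at most $C\kappa^2\sqrt b$ w.o.p. [22, Theorem 4.4.5]. We apply this to the entries $(A_{ij})_+^2-\frac12$ and transfer the conclusion to $A'$. It gives $\sum_i(Q_i-\frac12)^2=\tilde O(1)$, so $|B|=\tilde O(1)$ w.o.p.

Now condition on $R$ and $A'$, which fixes $y$ and $B$. The entries of $\Delta$ remain independent. If $i\in R$ and $A'_{ij}=z>0$, then $\Delta_{ij}=2z$ with probability $\varepsilon z/(1+\varepsilon z)$. In all other cases $\Delta_{ij}=0$. For $i\in R$, the sum $(\Delta y)_i$ thus has mean at least $\varepsilon Q_i$, and the second moments of its terms add up to at most $4\varepsilon\kappa^3\|y\|_2^2=\tilde O(b^{-3/2})$. A sum of independent nonnegative variables $X_j$ falls $t$ below its mean with probability at most $\exp(-t^2/(2\sum_j\mathbb EX_j^2))$ [20]. Taking $t=\varepsilon/8$, we find that w.o.p.
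$$(\Delta y)_i\ge\varepsilon/8\qquad\text{for all }i\in R\setminus B .$$

It remains to bound the weight $x(R\setminus B)$ of these rows. The set $H=\{i:x_i>b^{-3/4}\}$ has weight at most $b^{3/4}\|x\|_2^2=o(1)$. The set $R$ is independent of $A$. Given $A$, the weight $x(R\setminus H)$ has mean $(1-o(1))\rho$ and variance at most $\rho\|x\|_2^2=o(\rho^2)$. Also $x(B\setminus H)\le|B|b^{-3/4}=o(\rho)$. Hence $x(R\setminus B)\ge\rho/2$ with probability $1-o(1)$.

By (1), $\operatorname{val}A'-\operatorname{val}A\ge\rho\varepsilon/16=1/(160b)$ with probability $1-o(1)$. Since $\Pr(\operatorname{val}A\ge0)=\frac12$, we have $\Pr(\operatorname{val}A'\ge1/(160b))\ge\frac12-o(1)$. The same event for $A$ thus has probability at least $0.4$, and symmetry completes the proof. □

### 4.4. Nearly Optimal Strategies

Call a vector in $\mathbb R^b$ *spread* if at least $b/L^{11}$ of its coordinates are at least $1/(4b)$. In any mixed strategy $y$, the coordinates that are at least $1/(2b)$ have total weight at least $\frac12$, so there are at least $1/(4\|y\|_2^2)$ of them. On the event of Lemma 4.3, every safe strategy is therefore spread, and it remains spread if each coordinate is changed by at most $1/(4b)$.

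**Lemma 4.6.** *If $\xi$ is a row of a standard matrix, $z$ is a fixed spread vector, and $t\ge1/b$, then $\Pr(|\xi\cdot z|\le t)=\tilde O(t\sqrt b)$.*

**Proof** Each entry has $\Pr(|\xi_j|\ge\frac12)\ge3/(4\kappa^2)$. W.o.p., the number $N$ of terms with $|\xi_jz_j|\ge1/(8b)$ is thus at least $b/(2L^{27})$. Condition on the absolute values of the entries. By the Erdős-Littlewood-Offord inequality [23], the signed sum lies in a given open interval of length $1/(4b)$ with probability at most $N^{-1/2}$. We can cover $[-t,t]$ with $O(tb)$ such intervals. □

**Lemma 4.7.** *The support size of a standard $b\times b$ matrix satisfies $\mathbb Ek^2\le b^2/4+\tilde O(b^{3/2})$.*

**Proof** Delete row $i$, and let $y$ and $v$ be the optimal column strategy and the value of the remaining game. If $(Ay)_i<v$, then $y$ is optimal in $A$ and row $i$ is not in the support. W.o.p., $y$ is spread and $|v|\le C_1L^7/b$. Row $i$ is symmetric and independent of $(y,v)$, so by Lemma 4.6 it is in the support with probability at most $\frac12+\tilde O(b^{-1/2})$.

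Thus $\mathbb Ek\le b/2+\tilde O(\sqrt b)$. With Theorem 4.1, this gives $\mathbb E(k-b/2)_+=\tilde O(\sqrt b)$. The claim follows from $k^2\le b^2/4+2b(k-b/2)_+$. □

Call an action *significant* in a strategy if its probability is at least $b^{-1.1}$. The next lemma says that a safe strategy cannot nearly equalize many more rows than it has significant columns.

**Lemma 4.8.** *For a standard $b\times b$ matrix, the following holds w.o.p. If a safe strategy $y$ has $r$ significant columns, then at most $r+\delta b$ rows satisfy $|(Ay)_i|\le b^{-0.6}$.*

**Proof** Work on the event of Lemma 4.3, and fix $A$ and a safe $y$. Round each $y_j$, independently and without bias, to an adjacent multiple of $b^{-1.1}$. By Hoeffding's inequality, some outcome $z$ satisfies $\|A(z-y)\|_\infty\le\kappa Lb^{-0.6}$. This vector is spread.

In units of $b^{-1.1}$, the vector $z$ has $r$ nonnegative integer coordinates with sum at most $2b^{1.1}$, and all its other coordinates are $0$ or $1$. The spread vectors of this form make up a set that does not depend on $A$ and has size at most
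$$4^b\,\frac{(3b^{1.1})^r}{r!}\le e^{5b}\,b^{r/10}.$$

If $y$ violates the claim, then more than $r+\delta b$ rows satisfy $|(Az)_i|\le2\kappa Lb^{-0.6}$. For a fixed spread $z$, Lemma 4.6 bounds the probability of this inequality in each row by $L^Cb^{-1/10}$. The rows are independent, so a union bound over $r$, $z$ and the set of rows bounds the failure probability by
$$\sum_{r=0}^b e^{5b}b^{r/10}\cdot2^bL^{Cb}\,b^{-(r+\delta b)/10}=\exp\big(O(b\ln L)-b\sqrt L/10\big).$$
This is $b^{-\omega(1)}$. □

**Lemma 4.9.** *For a standard $b\times b$ matrix, the following holds w.o.p. Every mixed strategy $y$ with $\max_i(Ay)_i\le b^{-3/4}$ has at least $(\frac12-3\delta)b$ significant columns. The corresponding statement holds for the row player.*

**Proof** Let $x$ be the optimal row strategy and $v$ the value. W.o.p., $k\ge b/2-L\sqrt b$ and $|v|\le b^{-3/4}$, by Theorem 4.1 and Lemma 4.4. All $k$ support columns have payoff $v$ against $x$. Lemma 4.8 for the row player thus shows that $x$ has at least $k-\delta b$ significant rows.

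For $y$ as in the statement,
$$\sum_ix_i\big(b^{-3/4}-(Ay)_i\big)\le b^{-3/4}-v\le2b^{-3/4},$$
and every term is nonnegative. A significant row with $(Ay)_i<-b^{-0.6}$ contributes at least $b^{-1.7}$, so there are at most $2b^{0.95}$ such rows. All other significant rows satisfy $|(Ay)_i|\le b^{-0.6}$. Since $y$ is safe, Lemma 4.8 shows that it has at least $k-2\delta b-2b^{0.95}\ge(\frac12-3\delta)b$ significant columns. □

## 5. Limits of Pruning

We now turn to trees. Fix an admissible $\mu$ with variance $\sigma^2$. To handle distributions with atoms, we add independent noise, uniform on $[-\zeta,\zeta]$, to each leaf, where
$$0<2\zeta\le\sigma\,(200b)^{-d}.$$
The noise is used only in the analysis. We write $W(s)$ for the values of the perturbed game, so that $|W(s)-V(s)|\le\zeta$. Let $W_h$ denote the perturbed value of a state of height $h$. By induction, it is symmetric and continuous.

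### 5.1. Values at Different Heights

**Lemma 5.1.** *If $b$ exceeds a threshold depending only on $\sigma$, there are numbers $K_h$ and $\sigma_h$, with $K_0=2$ and $\sigma\le\sigma_0\le2$, such that for all $h$:*

1. *$\Pr(|W_h|>K_h)\le b^{-10}$;*
2. *conditioned on $|W_h|\le K_h$, the distribution of $W_h/\sigma_h$ is standard;*
3. *if $h\ge1$, then $\sigma_{h-1}/(200b)\le\sigma_h\le K_h\le\kappa\sigma_{h-1}/b$.*

**Proof** Let $\sigma_h^2=\mathbb E[W_h^2\mid|W_h|\le K_h]$, and for $h\ge1$ let $K_h=C_1L^7\sigma_{h-1}/b$. The claims hold at $h=0$ once $\kappa\ge2/\sigma$.

Assume that they hold at $h-1$, and consider the matrix of a state of height $h$. Call an entry large if its absolute value exceeds $K_{h-1}$. There are two or more large entries with probability at most $b^{-16}$. Otherwise, deleting one column removes all large entries and does not decrease the value. For each fixed column, the rest of the matrix, conditioned on having no large entry, is $\sigma_{h-1}$ times a standard matrix. By Lemma 4.4,
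$$\Pr(W_h>K_h)\le b^{-16}+b\cdot b^{-\omega(1)}.$$
The first claim follows by symmetry.

With probability at least $1-b^{-8}$, no entry is large. Lemma 4.5 and the first claim then show that $\sigma_{h-1}/(160b)\le|W_h|\le K_h$ with probability at least $0.79$. Hence $\sigma_h\ge\sigma_{h-1}/(200b)$ and $K_h/\sigma_h\le200C_1L^7\le\kappa$. This proves the remaining claims. None of the requirements on $b$ depends on $h$ or $\zeta$. □

For $1\le h\le d$, define the threshold $\theta_h=b^{-3/4}\sigma_{h-1}$. Lemma 5.1 and the choice of $\zeta$ give
$$2\zeta\le K_h\le2(\kappa/b)^h,\qquad 2K_h\le b^{1/4}K_h/\kappa\le\theta_h\le K_{h-1}. \tag{5}$$

Call a state $s$ of height $h\ge1$ *typical* if $|W(s)|\le K_h$, all $|W(s_{ij})|\le K_{h-1}$, and the matrix $(W(s_{ij})/\sigma_{h-1})$ satisfies the conclusion of Lemma 4.9. A state is typical with probability at least $1-2b^{-8}$.

**Lemma 5.2.** *Let $s$ be a typical state of height $h$, and let $U$ be a matrix with $U_{ij}\ge W(s_{ij})$ and $\operatorname{val}U\le\theta_h$. There is a set $J$ of at least $(\frac12-3\delta)b$ columns such that, for every row $i$,*
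$$\sum_{j\in J}\big(U_{ij}-W(s_{ij})\big)\le2b^{1.1}K_{h-1}.$$

**Proof** Let $y$ be an optimal column strategy in $U$, and let $J$ be its set of significant columns. This strategy also holds every row of $(W(s_{ij}))$ to at most $\theta_h$, so $J$ has the required size by the conclusion of Lemma 4.9. For each row,
$$\sum_jy_j\big(U_{ij}-W(s_{ij})\big)\le\theta_h+K_{h-1}\le2K_{h-1}.$$
All terms are nonnegative, and $y_j\ge b^{-1.1}$ on $J$. □

A deep tree contains many atypical states. The next lemma keeps their effect from accumulating.

**Lemma 5.3.** *Fix a height $h_0$ and a property of a state that depends only on its subtree and fails with probability at most $3b^{-8}$ at every greater height. Call all states of height $h_0$ good. Call a higher state good if it has the property and at most $\delta b^2$ of its successors are not good. Then each state of height at least $h_0$ is good with probability at least $1-4b^{-8}$.*

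**Proof** Use induction on the height. The successors are good independently of each other. By Hoeffding's inequality, the probability that more than $\delta b^2$ of them are not good is less than $b^{-8}$. □

### 5.2. The Minimal Tree

**Theorem 5.4.** *For every admissible $\mu$ there is $b_0$ such that, for all $b\ge b_0$ and all $d\ge1$, with $\delta=(\ln b)^{-1/2}$,*
$$\Pr\Big(M\ge\big((\tfrac12-5\delta)b^2\big)^{d-1}\Big)\ge1-b^{-7}
\qquad\text{and}\qquad
\mathbb EM\le2\big((\tfrac12+\delta)b^2\big)^d .$$
*In particular, the minimal tree has branching factor $(\frac12+o(1))b^2$, and every exact algorithm has branching factor at least $(\frac12-o(1))b^2$.*

**Proof** We start with the lower bound. It is trivial for $d=1$, so let $d\ge2$. Apply Lemma 5.3 with $h_0=1$ and the property of being typical, and suppose that the root $s_0$ is good.

Let $Z$ be any certificate. Define $U(s)$ as $\zeta$ plus the value of $s$ in the unperturbed game after all leaves outside $Z$ are set to $1$. Then $U(s)=\operatorname{val}(U(s_{ij}))$ and $U(s)\ge W(s)$. Call a state of height $h\ge1$ *tight* if $U(s)\le\theta_h$. The root is tight, because $Z$ is a certificate and so, by (5),
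$$U(s_0)=V(s_0)+\zeta\le K_d+2\zeta\le\theta_d .$$

Let $s$ be a good and tight state of height $h\ge2$, and take $J$ from Lemma 5.2 for the matrix $(U(s_{ij}))$. By (5), a successor that is not tight satisfies
$$U(s_{ij})-W(s_{ij})\ge\theta_{h-1}-K_{h-1}\ge b^{1/4}K_{h-1}/(2\kappa).$$
Each row therefore has at most $4\kappa b^{0.85}\le\delta b$ such successors in the columns of $J$. It follows that at least $(\frac12-4\delta)b^2$ successors are tight, and at least $(\frac12-5\delta)b^2$ are both good and tight.

By induction, there are at least $((\frac12-5\delta)b^2)^{d-1}$ tight states of height $1$. Each has a leaf in $Z$, since otherwise $U(s)\ge1>\theta_1$. This proves the lower bound.

For the upper bound, let $N(s)$ count the leaves that can be reached from $s$ when the minimizer follows the subgame perfect equilibrium of the perturbed game and the maximizer plays arbitrarily. Write $N_h$ for this count at height $h$, and put $\nu=\mathbb EN_{h-1}$. If $s$ has height $h$ and its column support $T$ has size $k$, then
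$$N(s)=\sum_{j\in T}\sum_iN(s_{ij})\le bk\nu+\sum_{j=1}^b\Big|\sum_i\big(N(s_{ij})-\nu\big)\Big| .$$
The variables $N(s_{ij})$ are independent, so
$$\|N_h\|_{L^2}\le\big(b\,\|k\|_{L^2}+b^{3/2}\big)\|N_{h-1}\|_{L^2}.$$
Conditioned on an event of probability at least $1-b^{-8}$, the matrix at $s$ is a multiple of a standard matrix. Lemma 4.7 thus gives $\|k\|_{L^2}\le b/2+\tilde O(\sqrt b)$. Since $N_0=1$, we obtain $\mathbb EN_d\le((\frac12+\delta)b^2)^d$. The same holds with the players exchanged.

Let $Z_\zeta$ be the union of the two sets of reachable leaves. Define the *gap* of a set of leaves as the difference between the two root values in Definition 2.2. In the unperturbed game, the two strategies guarantee $W(s_0)\pm\zeta$ whatever the utilities outside $Z_\zeta$ are. Hence $Z_\zeta$ has gap at most $2\zeta$.

Let $\gamma>0$ be the smallest positive gap among the finitely many sets of leaves. It depends only on the unperturbed game. If $\gamma>2\zeta$, then $Z_\zeta$ is a certificate. Therefore
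$$\mathbb EM\le2\big((\tfrac12+\delta)b^2\big)^d+b^{2d}\Pr(\gamma\le2\zeta),$$
and we let $\zeta\to0$. □

### 5.3. Backward Induction with Serialized Bounds

The *upper serialized value* of a state is its value when the minimizer must move first at every stage. The *lower serialized value* is its value when the maximizer must do so.

Call a recursive algorithm *exact-or-serialized* if each call at a non-terminal state works as follows. It obtains the exact values of some successors by recursive calls. It returns only when filling the other entries with their upper serialized values gives the same matrix value as filling them with their lower serialized values. The algorithms BI, BI$\alpha\beta$, DO and DO$\alpha\beta$ of [1] have this form, since all their cut-offs are derived from exact successor values and serialized bounds.

**Theorem 5.5.** *For every admissible $\mu$ there is $b_0$ such that the following holds for all $b\ge b_0$ and $d\ge2$. With probability at least $1-b^{-7}$, every exact-or-serialized algorithm makes at least $((\frac34-5\delta)b^2)^{d-2}$ calls, regardless of its initialization and move ordering.*

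**Proof** Choose $c>0$ with $p_0=\mu([c,1])>0$. Let $p_h$ be the probability that the upper serialized value at height $h$ is at least $c$. Then $p_{h+1}=(1-(1-p_h)^b)^b$. For large $b$, induction gives $p_h\ge1-b(1-p_0)^b\ge p_0$ for all $h\ge1$. The lower serialized values behave symmetrically.

We may therefore apply Lemma 5.3 with $h_0=2$ and the following property: the state is typical, and each successor has upper serialized value at least $c$ and lower serialized value at most $-c$. Suppose that the root is good.

Consider a call at a good state $s$ of height $h\ge3$. When it returns, fill the unsolved entries with their upper serialized values and add $\zeta$ to every entry. The resulting matrix $U$ satisfies $U_{ij}\ge W(s_{ij})$ and $\operatorname{val}U=V(s)+\zeta\le\theta_h$. Take $J$ from Lemma 5.2. An unsolved successor in a column of $J$ would imply
$$c-K_{h-1}\le2b^{1.1}K_{h-1}.$$
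This is impossible for large $b$, because $K_{h-1}\le2(\kappa/b)^2$ by (5).

Thus the algorithm solves all successors in at least $(\frac12-3\delta)b$ columns and, symmetrically, in as many rows. Together these contain at least $(1-(\frac12+3\delta)^2)b^2\ge(\frac34-4\delta)b^2$ successors, of which at least $(\frac34-5\delta)b^2$ are good. Induction down to height $2$ completes the proof. □

### 5.4. Correlated Utilities

The second random model in [1] assigns an increment to each joint action and defines the utility of a leaf as the sum along its path. We treat a continuous version. The increments are independent, bounded, symmetric, and identically distributed within each level, and those on the last level are continuous. Setting all other increments to zero recovers independent continuous leaves. Here an exact algorithm must be correct whenever the last increments lie in the smallest interval containing their support.

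**Theorem 5.6.** *In this model, let $b\ge36$ and $d\ge1$. With probability at least $1-3/b^2$, every exact algorithm reads at least*
$$\Big(\big(b/2-\sqrt{b\ln b}\big)^2-b\Big)^d$$
*leaves, even if all increments above the last level are given to it.*

**Proof** Subtract from the matrix of each state the sum of the increments leading to that state. This leaves its equilibrium unchanged. By induction, the resulting entries are independent, identically distributed, symmetric and continuous, so Theorem 4.1 applies in every state.

Call all leaves good. Call any other state good if its support size exceeds $b/2-\sqrt{b\ln b}$ and fewer than $b$ of its successors are not good. By induction, a state fails to be good with probability at most
$$\frac2{b^2}+\binom{b^2}{b}\Big(\frac3{b^2}\Big)^b\le\frac2{b^2}+\frac{3^b}{b!}\le\frac3{b^2}.$$
If the root is good, equilibrium play reaches at least the stated number of leaves with positive probability.

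At a matrix with a unique equilibrium $(x,y)$, the value is differentiable with gradient $xy^\top$. This follows by applying (1) in both directions, since optimal strategies of nearby matrices converge to $x$ and $y$. By the chain rule, the derivative of the root value with respect to a leaf is the probability of reaching that leaf in equilibrium. If a leaf with positive derivative were left unread, a small change of its increment would alter the value without altering the output of the algorithm. □

## 6. Conclusion and Future Research

We determined the asymptotic branching factor of the minimal tree for simultaneous move games with independent leaves from a bounded, symmetric, non-constant distribution. For large $b$, backward induction has branching factor $b^2$, algorithms such as DO$\alpha\beta$ have at least $(3/4-o(1))b^2$, and the smallest certificate has $(1/2+o(1))b^2$. On these games, the existing exact algorithms are therefore optimal up to a factor $2+o(1)$ in the branching factor. This agrees with the experiments of [1] on uniform utilities, and it suggests that the large savings in their other domains come from the structure of those games, such as their many subgames with pure equilibria.

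Several questions remain open. Our upper bound concerns certificates, so the best constant for an algorithm without ordering information is only known to lie between $1/2$ and $1$. The thresholds $b_0$ produced by our proofs are far above practical branching factors, and only Theorem 4.1, Corollary 4.2 and Theorem 5.6 give explicit bounds for moderate $b$. Finally, the proofs rely on symmetry. We expect the constant $1/2$ to persist for any fixed bounded, non-constant leaf distribution, but we have not proved this.
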